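# Winning the Lottery at Optimal Size Requires Twice the Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network of depth $L$ can be approximated up to error $\epsilon$ by pruning a random network of depth $2L$ with about $\log(1/\epsilon)$ weights per target weight. Depth $L+1$ also suffices, but the known construction spends about $\log^2(1/\epsilon)$ weights. We prove that this loss is unavoidable. More generally, for fixed depths and wide targets, we determine up to constants which architectures can contain strong lottery tickets. They are those that can be cut into $L$ consecutive blocks, each able to store one target layer. At depth $L<D<2L$, the optimal overparametrization is $\log^{1+1/h}(1/\epsilon)$ with $h=\lfloor (L-1)/(2L-D)\rfloor$. The parameter counting bound is therefore first attained at depth $2L$. The lower bounds hold for every initialization, for trained biases, and for quantized networks.

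## 1 Introduction

The strong version [13] of the Lottery Ticket Hypothesis [5] asks whether pruning alone can turn a random source network into a given target network. Consider targets of width $n$ and depth $L$, and write $b=\log_2(1/\epsilon)$, where the error $\epsilon$ is at most an inverse polynomial in $n$.

Pensia et al. [12] find a lottery ticket (LT) in a source of depth $2L$ whose widths alternate between $O(nb)$ and $n$. This source has $O(n^2b)$ weights, which is optimal because each weight offers one bit of choice. Burkholz [1] lowers the depth to $L+1$ without increasing the order of the width. However, all hidden layers are now wide, so the source has order $n^2b^2$ weights.

Is the second factor $b$ a feature of that construction, or is it the price of saving depth? Counting masks cannot decide this. It would even permit width $n\sqrt b$ at depth $L+1$.

We answer the question at every depth. The reason behind the answer is that mask bits cannot be moved freely between layers. A source has to finish one target layer before it can start on the next.

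**Contributions.** 1) We define a bottleneck capacity of an architecture and prove that it must be of order $n^2b$ (Theorem 2.2). To our knowledge, this is the first lower bound for weight pruning of deep networks that exceeds parameter counting. 2) We prove that this condition is also sufficient for a suitable initialization (Theorem 2.3). 3) We derive the optimal size and width at every depth $D>L$ (Theorem 2.4). 4) For independent uniform weights, we conclude that the construction of [1] has optimal width and size. A logarithmic width factor is necessary up to depth $2L$, but not at depth $2L+1$ (Corollary 2.5).

**Related Literature.** The first existence proof [8] needed polynomial overparametrization, which [10, 12] reduced to logarithmic. Later work uses additional depth [2] or discrete weights [6, 17]. The counting bound is due to [12], who leave its extension to deeper networks open. Sparse tickets are studied in [9], and lower bounds for the more restrictive pruning of whole neurons in [4]. Depth is traded constructively against weight precision in [11].

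The closest proof technique is Safran's depth hierarchy [14], which builds on the layer collapse argument of [15]. There, each target layer creates exponentially many small copies of the remaining function, and one source layer is affine on most of them. We follow this scheme. It removes one source layer per target layer, so it gives no information when $D>L$. Our new ingredient shows that a whole block of layers collapses unless it has enough discrete choices. The first step of Lemma B.1 resembles the leverage score reduction in [3].

## 2 Characterizing Source Networks

**Background and Notation.** Let $\phi(x)=\max\{x,0\}$. Norms are Euclidean or spectral, and $\log$ has base 2. As in [12], the class $\mathcal F$ of targets consists of the functions
$$f(x)=A_L\phi(A_{L-1}\cdots\phi(A_1x)),\qquad A_l\in\mathbb R^{n\times n},\quad \|A_l\|\le1 .$$
A network $g$ *$\epsilon$-approximates* $f$ if $\|f(x)-g(x)\|\le\epsilon$ whenever $\|x\|\le1$.

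A source is a fully connected ReLU network with a linear output layer and architecture $\bar m=[m_0,\dots,m_D]$, where $m_0=m_D=n$ and all $m_i\ge n$. Its *size* is $\sum_i m_{i-1}m_i$ and its *width* is $\max_i m_i$. Throughout, $b=\log(1/\epsilon)$. All constants, including implicit ones, depend only on $L$ and $D$.

**Lottery Tickets as Discrete Choices.** A *$q$-ary source* prescribes a set of at most $q\ge2$ real values for each weight. The sets may differ between weights and may contain numbers of any magnitude. A *realization* selects one value for each weight, together with arbitrary real biases. Pruning is the case of the sets $\{0,w\}$, and quantization to a fixed grid is another case.

We call a random or deterministic initialization *winning* if each $f\in\mathcal F$ is $\epsilon$-approximated by some pruned network with probability at least $1/2$.

**Definition 2.1 (Capacity).** For $\tau<\tau'$, the block of weight layers $\tau+1,\dots,\tau'$ has capacity
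$$\operatorname{cap}(\tau,\tau')=\sum_{i=\tau+1}^{\tau'-1}m_{i-1}m_i+n\,m_{\tau'-1},$$
and $\operatorname{cap}(\tau,\tau)=0$. The *bottleneck capacity* is
$$K(\bar m)=\max_{0=\tau_0<\dots<\tau_L=D}\ \min_{1\le l\le L}\operatorname{cap}(\tau_{l-1},\tau_l),$$
with $K(\bar m)=0$ if $D<L$.

Thus all weights of a block count, except that its last matrix contributes only $n$ rows. Since $m_i\ge n$, the capacity is nondecreasing in $\tau'$ and satisfies
$$\operatorname{cap}(\tau,\tau')\ge n(m_\tau+\dots+m_{\tau'-1}).\tag{1}$$

### 2.1 Capacity Is Necessary

Our main result is the following.

**Theorem 2.2 (LT non-existence).** There are constants $c,C>0$ and a random target $f\in\mathcal F$, whose law depends only on $n$ and $L$, with the following property. Fix a $q$-ary source, put $N=\max\{q,m_0,\dots,m_D\}$, and assume $C\log N\le b\le n^{1/8}$. If
$$K(\bar m)\log q\le c\,n^2b,$$
then, with probability at least $1-2^{-cn}$, no realization $\epsilon$-approximates $f$.

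The same follows for a random source that is independent of $f$. By Fubini's theorem, some fixed target then has an LT with probability at most $2^{-cn}$.

*Proof Outline.* The target composes maps $(x,z)\mapsto z-W|x|$ with Gaussian matrices $W$. The zero set of such a map has one flat piece for each sign pattern of $x$. Every piece carries small copies of the remaining target.

We try to select a copy on which the next source layer is affine. The only obstacles are neurons whose kinks run almost parallel to the piece. Carathéodory's theorem lets us avoid them, unless their normals span $\Omega(n)$ directions.

Suppose that this obstruction occurs for many sign patterns. Earlier layers can supply an arbitrary real affine map, so we cannot simply count masks. Instead, we compare orthogonal sign patterns, which eliminates the affine map. What remains are $\Omega(n^2)$ approximate linear constraints on $W$. Up to a smaller number of real parameters, they are determined by the discrete choices within the current block. A union bound shows that the block must offer $\Omega(n^2b)$ bits. Each target layer therefore consumes one such block. ∎

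The complete proof is in Appendices B.1–B.5.

### 2.2 Capacity Is Sufficient

The converse combines the looks-linear structure used in [1] with binary expansions, as in [11, 17].

**Theorem 2.3 (LT existence).** Let $b\ge\log n\ge1$ and let all hidden widths be at least $2n$. If $K(\bar m)\ge Cn^2b$, then there is one source with architecture $\bar m$ that can be pruned to $\epsilon$-approximate every $f\in\mathcal F$.

*Proof.* Put $c_0=c_D=1$ and $c_i=\lfloor m_i/(2n)\rfloor$ otherwise. Organize layer $i$ into units $(j,t)$ with $j\le n$ and $t\le c_i$. A hidden unit is a pair of neurons with opposite incoming weights and opposite outgoing weights. By pruning, it transmits either $\phi(u)-\phi(-u)=u$ or $\phi(u)$. Take an optimal partition in Definition 2.1. Use $\phi(u)$ in the layers $\tau_1,\dots,\tau_{L-1}$ and $u$ elsewhere.

Let $B=\lceil K(\bar m)/(16Dn^2)\rceil$. Define digits $\omega_1=-1$ and $\omega_t=2^{2-t}$ for $t\ge2$. As $m_i\le4nc_i$, each block $(\tau,\tau')$ falls under one of two cases.

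- If $c_{\tau'-1}\ge B$, give weight $\omega_t$ to every edge that leaves unit $(j,t)$ of layer $\tau'-1$.
- Otherwise $c_{i-1}c_i\ge B$ for some $\tau<i<\tau'$. Give weight $\omega_{t+(t'-1)c_{i-1}}$ to the edge from $(j,t)$ in layer $i-1$ to $(j',t')$ in layer $i$.

All other edges between units have weight 1. They can copy a coordinate to all its units in the next layer, or add up the units of one coordinate.

The block can therefore deliver $(\hat Ax)_{j'}$ to every unit $(j',\cdot)$ of layer $\tau'$, for any matrix $\hat A$ whose entries are subset sums of $\omega_1,\dots,\omega_B$. We can achieve $\|\hat A_l-A_l\|\le n2^{2-B}$. The total error is then at most $(1+n2^{2-B})^L-1\le\epsilon$. ∎

### 2.3 Optimal Size and Width at Every Depth

**Theorem 2.4 (The price of saving depth).** Let $D>L$ and $C\log n\le b\le n^{1/8}$. The smallest size of a winning source of depth $D$ is
$$\Theta\big(n^2b^{1+1/h}\big)\ \text{ with }\ h=\Big\lfloor\frac{L-1}{2L-D}\Big\rfloor\quad\text{if }D<2L,\qquad\qquad\Theta(n^2b)\quad\text{if }D\ge2L .$$
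The smallest width is $\Theta(nb)$ if $D\le2L$ and $\Theta(n\sqrt b)$ if $D>2L$.

*Proof Outline.* Depth below $2L$ forces some blocks to consist of a single weight layer. Such a block must start at a layer of width $\Omega(nb)$. In a small source, the layer after it is narrow, and it takes several blocks to become wide again. Appendix B.6 carries out this count. ∎

For example, $L=7$ gives the following exponents of $b$.

| Source depth $D$ | 8–10 | 11 | 12 | 13 | 14 | ≥ 15 |
|---|---|---|---|---|---|---|
| Size | 2 | 3/2 | 4/3 | 7/6 | 1 | 1 |
| Width | 1 | 1 | 1 | 1 | 1 | 1/2 |

Theorem 2.4 optimizes over initializations. For the standard one we obtain the following.

**Corollary 2.5 (Independent uniform weights).** Let $L\ge2$ and $C\log n\le b\le n^{1/8}$, and consider sources with independent $U[-1,1]$ weights.

(a) The smallest winning width is $\Theta(nb)$ for every $L<D\le2L$.

(b) The smallest winning size is $\Theta(n^2b^2)$ for $L<D\le3L/2$. Size $O(n^2b)$ is possible at depth $2L$ and at no smaller depth.

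(c) At depth $2L+1$, width $O(nb^{L/(L+1)})$ is winning.

## 3 Discussion

The constructions of [1] and [12] are both optimal. Reducing the depth from $2L$ to $L+1$ costs nothing in the order of the width, but it squares the overparametrization in weights. Saving even one layer costs a positive power of $\log(1/\epsilon)$. Neither a better initialization nor a better pruning algorithm can avoid this.

Our results concern uniform approximation at fixed depths, and the constants deteriorate exponentially in $L$. The range of $b$ includes sufficiently small inverse polynomial errors, but not constant errors. The sources in Theorem 2.3 are structured. For independent weights and $3L/2<D<2L$, we only locate the optimal size between the orders $n^2b^{1+1/h}$ and $n^2b^2$. We also do not claim that Corollary 2.5(c) is tight.

## Appendix A: Results from the Literature

**Sauer–Shelah lemma [16].** If $\mathcal A\subset\{\pm1\}^J$ has more than $\sum_{i<r}\binom{|J|}{i}$ elements, then there is a set $J'\subset J$ of size $r$ on which $\mathcal A$ realizes all sign patterns. For $r=|J|/4$, the sum is at most $2^{0.82|J|}$.

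The next two results are used only for Corollary 2.5.

**Subset sum approximation [7, Cor. 2.5].** Take at least $C\log(2/\eta)$ independent $U[-1,1]$ variables. With probability at least $1-\eta$, every number in $[-1/2,1/2]$ is within $\eta$ of one of their subset sums.

**Known constructions.** For fixed $L$ and $b\ge\log n$, independent $U[-1,1]$ weights are winning at depth $L+1$ and width $O(nb)$ [1, $L+1$ construction]. They are also winning at depth $2L$ with hidden widths that alternate between $O(nb)$ and $n$ [12, Thm. 1].

## Appendix B: Proofs

### B.1 Two Lemmas on Subspaces

The first lemma says that a vector is strongly constrained if it stays near a small subspace after a sign flip. We write $\xi=(\xi_1,\dots,\xi_k)\in(\mathbb R^k)^k$.

**Lemma B.1 (Sign flips).** Let $\mathcal L\subset(\mathbb R^k)^k$ be a subspace of dimension at most $M$, where $M\ge k$. Let $\zeta>0$ satisfy $k^3\ge64M^2\ln(1+\zeta^{-2})$. Let $s^1,\dots,s^k\in\{\pm1\}^{J'}$ be orthogonal, and define $S_j\xi=(s^p_j\xi_p)_p$.

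Then there are an index $p$ and, for at least half of all $j\in J'$, subspaces $E_j\subset\mathbb R^k$ of dimension at most $k/2$, such that every $\xi$ satisfies
$$\operatorname{dist}(\xi_p,E_j)\le6\big(\zeta\|\xi\|+\operatorname{dist}(\xi,\mathcal L)+\operatorname{dist}(S_j\xi,\mathcal L)\big).$$

*Proof.* Let the columns of $A$ be an orthonormal basis of $\mathcal L$, and put $\theta=k/(16M)$. For a block diagonal orthogonal projection $Q$, define
$$H=QA(A^\top QA+\zeta^2I)^{-1}A^\top Q .$$
Then $0\preceq H\preceq I$ and $\operatorname{tr}H\le M$.

Start with $Q=I$. Suppose a diagonal block $H_{pp}$ has a unit eigenvector $e$ with eigenvalue above $\theta$. Then $e$ lies in the range of $Q$, and we replace $Q$ by $Q-ee^\top$. This multiplies $\det(A^\top QA+\zeta^2I)$ by $1-e^\top He<1-\theta$.

The determinant can decrease in total by a factor of at most $(1+\zeta^{-2})^M$. The process therefore stops within $(M/\theta)\ln(1+\zeta^{-2})\le k^2/4$ steps. Afterwards every diagonal block of $H$ has norm at most $\theta$. We choose $p$ with $\dim\ker Q_{pp}\le k/4$.

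The matrix $Y_j=HS_jHS_jH$ is positive semidefinite, and $H^2\preceq H$ gives
$$\operatorname{tr}Y_j\le\operatorname{tr}(HS_jHS_j)=\sum_{u,v}s^u_js^v_j\|H_{uv}\|_F^2 .$$
By orthogonality, the average of the right side over $j$ is $\sum_u\|H_{uu}\|_F^2\le\theta M=k/16$. Hence $\operatorname{tr}Y_j\le k/8$ for at least half of all $j$.

For these $j$, the eigenvectors of $Y_j$ with eigenvalue above $1/2$ span a space $F_j$ of dimension at most $k/4$. Let $E_j$ be the sum of $\ker Q_{pp}$ and the projection of $F_j$ to block $p$.

Denote the bracket in the statement by $\eta$. The matrix
$$(I-H)QA=\zeta^2QA(A^\top QA+\zeta^2I)^{-1}$$
has norm at most $\zeta$. Since $S_j$ commutes with $Q$, both contractions $H$ and $S_jHS_j$ move $Q\xi$ by at most $\eta$. Therefore $\|Q\xi-Y_jQ\xi\|\le3\eta$, and so $\operatorname{dist}(Q\xi,F_j)\le6\eta$. Taking block $p$ proves the claim. ∎

The second lemma lets us normalize neurons without any bound on their weights.

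**Lemma B.2 (Rescalings).** Let $\mathcal L_0\subset\mathbb R^P$ be a subspace and $0<\zeta<1/2$. There is a family of $(P/\zeta)^{O(P)}$ subspaces of the same dimension with the following property. For each positive diagonal matrix $\Delta$, some member $\mathcal L'$ satisfies $\operatorname{dist}(\xi,\mathcal L')\le\zeta\|\xi\|$ for all $\xi\in\Delta\mathcal L_0$.

*Proof.* Choose a coordinate set $I$ that maximizes the absolute minor of a basis of $\Delta\mathcal L_0$. By Cramer's rule, $\Delta\mathcal L_0=\{\xi:\xi_{I^c}=\Gamma\xi_I\}$ with $|\Gamma_{ij}|\le1$. Moreover, $\Gamma_{ij}=\Gamma^0_{ij}\Delta_i/\Delta_j$, where $\Gamma^0$ depends only on $\mathcal L_0$ and $I$.

Put $\eta=\zeta/(2P)$ and join $i$ to $j$ if $|\Gamma_{ij}|\ge\eta$. Record $I$, a spanning forest of this graph, and the values $\ln|\Gamma_{ij}|\in[\ln\eta,0]$ on the forest to accuracy $\eta/P$. There are $(P/\zeta)^{O(P)}$ possible records.

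Within a component, the record determines $\Delta_i/\Delta_j$ up to a factor $e^{\pm\eta}$, and hence $\Gamma_{ij}$ up to $2\eta$. Entries between components are smaller than $\eta$, and we replace them by zero. The resulting matrix is within $\zeta$ of $\Gamma$ in norm. Its graph is the required $\mathcal L'$. ∎

### B.2 The Target

Let $d_0$ be the largest power of two not exceeding $n$. Define
$$d_l=2^{-8l}d_0,\qquad a_l=d_{l-1}-d_l,\qquad \rho=\epsilon^{1/(2L)},\qquad\sigma=N^{-10},\qquad k=\lceil n^{4/5}\rceil .$$
Let $R=\Theta(n)$ be the largest multiple of $k$ not exceeding $d_L/(8D)$. We choose the constant $C$ of Theorem 2.2 last. We may thus assume that $n$ is large and that $\rho$ is below any fixed power of $1/N$.

For $l\le L+1$, let $W^{(l)}\in\mathbb R^{d_l\times a_l}$ be independent standard Gaussian matrices. The last one is used only in the proof. With probability $1-2^{-\Omega(n)}$, all of them have two properties.

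- **(W1)** $\|W^{(l)}\|\le n$.
- **(W2)** For every unit vector $\lambda$, at least half of the entries of $\lambda^\top W^{(l)}$ have absolute value at least $n^{-3}$.

Property (W1) is the usual Gaussian norm bound. For (W2), take an $n^{-4}$-net of the sphere with at most $(3n^4)^{d_l}$ points. Under (W1), a violation gives a net point with at least half of its entries below $2n^{-3}$ in absolute value. For each point this has probability at most $2^{a_l}(2n^{-3})^{a_l/2}$. Since $a_l=255d_l$, a union bound suffices.

Write vectors in $\mathbb R^{d_{l-1}}$ as $(x,z)\in\mathbb R^{a_l}\times\mathbb R^{d_l}$, and define
$$\Phi_1(x,z)=z-W^{(1)}x,\qquad\Phi_l(x,z)=z-W^{(l)}|x|\quad(l\ge2).$$
The target is $f=(4n)^{-L}\Phi_L\circ\dots\circ\Phi_1$. It ignores the unused inputs, and its unused outputs are zero. Let hidden layer $l$ hold the positive and negative parts of the output of $\Phi_l$. Under (W1), each unscaled weight matrix has norm at most $4n$, so $f\in\mathcal F$. If (W1) fails, set $f=0$.

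For $1\le l\le L$, call $y=(x,z)\in\mathbb R^{d_l}$ a *$\nu$-anchor* if $\Phi_{l+1}(y)=0$ and $x$ has at most $\nu$ nonzero entries.

**Lemma B.3 (Avoiding hyperplanes).** Assume (W1) and (W2). Let $y^\circ$ be a $\nu$-anchor with $\nu\le a_{l+1}/4$, and let $r>0$. Consider at most $N$ affine hyperplanes whose unit normals lie within $\sigma$ of a subspace $E$ with $\dim E<R$. Then some $(\nu+R)$-anchor is within $r/2$ of $y^\circ$ and at distance at least $\sigma r$ from all the hyperplanes.

*Proof.* Write $W=W^{(l+1)}$, $a=a_{l+1}$ and $y^\circ=(x^\circ,z^\circ)$. Let $s_j$ be the sign of $x^\circ_j$ if $x^\circ_j\ne0$, and an independent random sign otherwise. For $t\ge0$, the point
$$y(t)=y^\circ+(s\odot t,Wt)$$
is a zero of $\Phi_{l+1}$, where $\odot$ is the entrywise product. If $\|t\|_1\le rn^{-2}$, it lies within $r/2$ of $y^\circ$.

Choose $t$ uniformly in $[0,rn^{-3}]^a$. The signed distance from $y(t)$ to a hyperplane with unit normal $(\alpha,\lambda)$ is affine in $t$, with coefficients $s_j\alpha_j+(\lambda^\top W)_j$. Except with probability $2^{-a/4}$, some coefficient has absolute value at least $n^{-5}$:

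- If $\|\lambda\|\ge n^{-2}$, then (W2) gives at least $a/4$ indices with a random sign and $|(\lambda^\top W)_j|\ge n^{-5}$. For each of them, at least one of the two signs works.
- If $\|\lambda\|<n^{-2}$, then some $|\alpha_j|\ge1/(2\sqrt n)$, while $|(\lambda^\top W)_j|\le1/n$.

Some distance is therefore below $2\sigma r$ with probability at most $N(2^{-a/4}+4\sigma n^8)<1$. Fix $s$ and $t$ for which this does not happen.

Consider the polytope of all $t'\ge0$ with $\|t'\|_1=\|t\|_1$ and $y(t')-y(t)\perp E$. It is defined by at most $R$ equations, so it has a vertex $t'$ with at most $R$ nonzero entries. Passing from $y(t)$ to $y(t')$ changes each distance by at most $\sigma r$. ∎

### B.3 Making a Layer Affine

Fix a realization. A *slice for stage $l$ at layer $\tau$* consists of a set $J\subset\{1,\dots,a_l\}$ of size $d_{l-1}/2$, a scale $r>0$, and an affine map $\iota$ from
$$\Omega=\{(x,z)\in\mathbb R^J\times\mathbb R^{d_l}:\|x\|_\infty\le1,\ \|z\|\le2n^2\}$$
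into the unit ball. We extend $x$ by zeros and require two properties:

- $\Phi_l\circ\dots\circ\Phi_1\circ\iota=r\,\Phi_l$ on $\Omega$.
- The pre-activations of layer $\tau$, composed with $\iota$, are affine on $\Omega$.

For stage 1 we only use $\tau=0$, a fixed set $J$, and the coordinate embedding multiplied by $r=n^{-3}$. For later stages, $\tau\ge1$.

A *pattern* is a vector $s\in\{\pm1\}^J$. In stage 1, only the all-ones pattern is allowed. Each pattern gives coordinates
$$(x,z)=(s\odot t,\ W^{(l)}t+y),\qquad t\in[0,1]^J,\quad\|y\|\le\rho,$$
in which $\Phi_l=y$. A *window* of radius $\delta$ is a product of balls $B(t^\circ,\delta)\times B(y^\circ,\delta\rho)$ inside this coordinate domain.

Let $i\ge\max\{\tau,1\}$. A window is *$i$-affine* if no pre-activation in the hidden layers among $\tau,\dots,i-1$ takes both signs on it. Every pre-activation $g$ of layer $i$ is then affine in $(t,y)$. We call its neuron *aligned* if
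$$\nabla_yg\ne0\quad\text{and}\quad\|\nabla_tg\|\le\sqrt\rho\,\|\nabla_yg\| .$$
Its *normal* is $\nabla_yg/\|\nabla_yg\|$. The window is *blocked at layer $i$* if no subspace of dimension less than $R$ is within $\sigma$ of the normals of all aligned neurons.

**Lemma B.4 (Passing a layer).** Assume (W1) and (W2), and let $i<D$. Consider an $i$-affine window of radius $\delta$ that is not blocked at layer $i$. Suppose that its center $y^\circ$ is a $\nu$-anchor with $\nu\le DR$. Then it contains an $(i+1)$-affine window of radius $\sigma^2\delta/2$ whose $y$-center is a $(\nu+R)$-anchor.

*Proof.* There is a point $t^*\in B(t^\circ,\delta/2)$ such that all pre-activations of layer $i$ satisfy
$$|g(t^*,y^\circ)|\ge\sigma\delta\|\nabla_tg\| .\tag{2}$$
Indeed, a uniformly random point fails with probability at most $4\sigma\sqrt n\,N<1$.

Since $DR\le a_{l+1}/4$, Lemma B.3 applies with radius $\delta\rho$ to the hyperplanes $\{y:g(t^*,y)=0\}$ of the aligned neurons. It gives an anchor $y^*$ with
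$$|g(t^*,y^*)|\ge\sigma\delta\rho\|\nabla_yg\| .\tag{3}$$
The other neurons also satisfy (3). For them, (2) and $\sigma\ge2\sqrt\rho$ give $|g(t^*,y^\circ)|\ge2\delta\rho\|\nabla_yg\|$, and $\|y^*-y^\circ\|\le\delta\rho/2$.

Combining (2) and (3), we get
$$\sigma\delta\|\nabla_tg\|\le|g(t^*,y^*)|+\tfrac12\delta\rho\|\nabla_yg\|\le|g(t^*,y^*)|/\sigma .$$
On the window of radius $\sigma^2\delta/2$ around $(t^*,y^*)$, each $g$ thus deviates from its central value by at most $|g(t^*,y^*)|$. It cannot take both signs there. ∎

### B.4 Blocking Requires Capacity

**Lemma B.5.** There is a constant $c>0$ such that, outside an event of probability $2^{-\Omega(n)}$, the following holds simultaneously for all realizations and all slices. If the slice is at layer $\tau$ and
$$\operatorname{cap}(\tau,i)\log q\le cn^2b,\tag{4}$$
then less than a fraction $1/D$ of the allowed patterns have an $i$-affine window that is blocked at layer $i$.

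*Proof.* Fix $l,\tau,i$, for which there are $O(1)$ choices. Assume (W1) and $c\le1$, and let $w_j$ denote the columns of $W^{(l)}$.

A *certificate* specifies, for each $\gamma=1,\dots,R/k$, a set $J_\gamma$ of $16d_l$ column indices and subspaces $E^\gamma_j\subset\mathbb R^k$ of dimension at most $k/2$ for $j\in J_\gamma$. It is *valid* if there is a matrix $\Lambda\in\mathbb R^{R\times d_l}$ with unit rows, split into blocks $\Lambda^\gamma$ of $k$ rows, such that
$$\det(\Lambda\Lambda^\top)\ge\sigma^{2R}\quad\text{and}\quad\operatorname{dist}(\Lambda^\gamma w_j,E_j^\gamma)\le n^3\sqrt\rho\ \text{ for all }\gamma\text{ and }j\in J_\gamma .\tag{5}$$

*Step 1: A fixed certificate is rarely valid.* The set of matrices with unit rows and the required determinant contains a $\sqrt\rho$-net of size at most $(3n/\sqrt\rho)^{Rd_l}$. Moving $\Lambda$ to the net at most doubles the tolerance in (5).

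For a fixed $\Lambda$ in the net, the vectors $\Lambda w_j$ are independent and have density at most $\sigma^{-R}$. By (W1), every block $\Lambda^\gamma w_j$ has norm at most $n^2$, so it lies in a set of volume $n^{O(k)}$. Each of the $16d_lR/k$ constrained blocks lies in a set of volume at most $n^{O(k)}\rho^{k/4}$.

The probability that (W1) holds and the certificate is valid is thus at most
$$N^{O(n^2)}\rho^{-Rd_l/2}\rho^{4Rd_l}\le\rho^{3Rd_l}\le2^{-c_1n^2b}\tag{6}$$
for a constant $c_1>0$.

*Step 2: A violation with $l\ge2$ yields a valid certificate.* Suppose that at least $2^{|J|}/D$ patterns have a blocked window, and fix one window for each.

Let $(\alpha,\beta)$ be the Jacobian of the pre-activations of layer $\tau$ with respect to $(x,z)$. This is an unknown real matrix, but it is the same for all patterns. On the window of $s$, layer $i$ has the derivatives
$$\partial_y=T_s\beta,\qquad\partial_{t_j}=T_s(s_j\alpha_j+\beta w_j),\qquad T_s=U_iG_{i-1}\cdots U_{\tau+1}G_\tau .$$
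Here $\alpha_j$ is column $j$ of $\alpha$, the matrices $U$ hold the realized weights, and the diagonal $0/1$ matrices $G$ record the active neurons on the window. If $i=\tau$, then $T_s=I$.

We construct the blocks $\Lambda^\gamma$ one after another. For each blocked window, select greedily a list of $k$ aligned neurons. Each normal must be farther than $\sigma$ from the span of the earlier blocks and the earlier normals in the list. This is possible because that span has dimension less than $R$.

There are at most $N^k$ lists, and $k\log N=o(n)$. So one list $V$ is shared by at least $2^{0.9|J|}$ patterns. By the Sauer–Shelah lemma, these realize all signs on a set $J'$ of size $|J|/4=32d_l$. This size is a power of two. We choose $k$ of the patterns, $s^1,\dots,s^k$, whose restrictions to $J'$ are the first $k$ rows of the Sylvester–Hadamard matrix.

Let $T_p$ consist of the rows $V$ of $T_{s^p}$. Let $\Delta_p$ be the positive diagonal matrix for which $\Lambda_p=\Delta_pT_p\beta$ has unit rows. Define
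$$\mathcal L_0=\{(T_pu)_p:u\in\mathbb R^{m_\tau}\},\qquad\mathcal L=\{(\Delta_pT_pu)_p:u\in\mathbb R^{m_\tau}\}.$$
Their dimension is at most $M=nb$. For $i>\tau$ this follows from (1) and (4), and for $i=\tau$ the dimension is at most $k$.

For $j\in J'$, the vector $\xi^j=(\Lambda_pw_j)_p$ belongs to $\mathcal L$, as the choice $u=\beta w_j$ shows. Its norm is at most $kn$. By alignment, all entries of
$$S_j\xi^j+(\Delta_pT_p\alpha_j)_p$$
have absolute value at most $\sqrt\rho$. Hence $\operatorname{dist}(S_j\xi^j,\mathcal L)\le k\sqrt\rho$.

Replace $\mathcal L$ by a member $\mathcal L'$ of the family from Lemma B.2, with $P=k^2$ and $\zeta=\sqrt\rho$. Both $\xi^j$ and $S_j\xi^j$ are within $3kn\sqrt\rho$ of $\mathcal L'$. Lemma B.1 applies to $\mathcal L'$ with the same $\zeta$, since
$$k^3\ge n^{12/5}\qquad\text{and}\qquad M^2\ln(1+1/\rho)=O(n^2b^3)=O(n^{19/8}).$$
It supplies an index $p$, a set $J_\gamma\subset J'$ of size $16d_l$, and subspaces $E^\gamma_j$. These depend only on $\mathcal L'$ and $J'$.

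Set $\Lambda^\gamma=\Lambda_p$. Lemma B.1 gives the distance bounds in (5). Once all blocks are constructed, the greedy choice gives the determinant bound.

*Step 3: A violation with $l=1$ yields a valid certificate.* Select $R$ aligned neurons greedily on one blocked window. Write their normalized Jacobian with respect to $(x,z)$ as $(A,\Lambda)$. As $\iota$ is fixed, this matrix is determined by the weights, the selected neurons, and the active neurons.

All entries of $A_j+\Lambda w_j$ have absolute value at most $\sqrt\rho$. We let $E^\gamma_j$ be the span of block $\gamma$ of the column $A_j$, and we let $J_\gamma$ be a fixed subset of $J$.

*Step 4: Few certificates can arise.* The certificates of Steps 2 and 3 are determined by the following data.

- The neuron lists and the sets $J'$, which take at most $R\log N+nR/k$ bits.
- The matrices $U_{\tau+1},\dots,U_{i-1}$ and the at most $R\le n$ selected rows of $U_i$, which take at most $\operatorname{cap}(\tau,i)\log q$ bits.
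- The active neurons on at most $R$ windows, which take at most $\operatorname{cap}(\tau,i)$ bits by (1).
- The members $\mathcal L'$, which take $(R/k)\cdot O(k^2b)$ bits, because the preceding data determine each $\mathcal L_0$.

In particular, the real matrix $(\alpha,\beta)$ is not part of the data. By (4), all certificates belong to a collection that is independent of the target and has at most $2^{2cn^2b+O(n^{9/5}b)}$ members. For $c\le c_1/4$, a union bound with (6) completes the proof. ∎

### B.5 Proof of Theorem 2.2

Assume (W1), (W2), and the conclusion of Lemma B.5. After decreasing $c$, these hold with probability at least $1-2^{-cn}$. Suppose that some realization $\epsilon$-approximates $f$.

Put $\tau_0=0$. Let $\tau_l$ be the first $i\in(\tau_{l-1},D]$ that violates (4) for $\tau=\tau_{l-1}$, and put $\tau_l=D$ if there is none. If such an index existed for $l=L$, it would exist for all earlier $l$ as well. By monotonicity, we would get $K(\bar m)\log q>cn^2b$. Thus (4) holds for $\tau=\tau_{L-1}$ and all $i\in[\tau_{L-1},D]$.

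We show by induction that each stage $l\le L$ has a slice at layer $\tau_{l-1}$ with scale $r\ge N^{-O(1)}\rho^{l-1}$. This holds for $l=1$.

Given the slice for stage $l$, Lemma B.5 provides a pattern that has no blocked window at any layer satisfying (4). For this pattern, start with the window of radius $1/2$ around $t^\circ=(1/2,\dots,1/2)$ and $y^\circ=0$. Apply Lemma B.4 to the layers $\max\{\tau_{l-1},1\},\dots,\tau_l-1$. We obtain a $\tau_l$-affine window of radius $\delta\ge N^{-O(1)}$ whose center $(t^*,y^*)$ has a $DR$-anchor $y^*$.

If $l<L$, choose a new set $J$ of $d_l/2$ indices at which the $x$-part of $y^*$ vanishes. This is possible because $a_{l+1}-DR\ge d_l/2$. For $(x',z')$ in the new domain $\Omega$, set
$$t=t^*,\qquad y=y^*+\delta\rho n^{-3}(x',z').$$
These points lie in the window. The supports of $x'$ and the $x$-part of $y^*$ are disjoint, so
$$\Phi_{l+1}(ry)=r\delta\rho n^{-3}\,\Phi_{l+1}(x',z').$$
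This defines the slice for stage $l+1$.

In stage $L$ we reach a $D$-affine window that is not blocked at layer $D$. On it, the first $d_L$ outputs of $f$ equal $\mu y$ with $\mu\ge N^{-O(1)}\rho^{L-1}$. The corresponding outputs $g_v$ of the realization are affine and within $\epsilon=\rho^{2L}$ of $\mu y_v$. Therefore
$$\max\{\|\nabla_tg_v\|,\ \|\nabla_yg_v-\mu e_v\|\}\le\frac{\epsilon}{\delta\rho}\le\frac{\mu\sqrt\rho}{2}.$$
So these outputs are aligned, and their normals are within $\sqrt\rho$ of the standard basis vectors $e_v$.

Every subspace $E$ of dimension less than $R$ satisfies $\sum_v\operatorname{dist}(e_v,E)^2=d_L-\dim E\ge d_L/2$. Some normal is thus farther than $\sigma$ from $E$. The window is blocked, which is a contradiction. ∎

### B.6 Proof of Theorem 2.4

Write $\kappa_i=m_i/n$. For the lower bounds we may assume $\kappa_i\le b^2$, since they are immediate otherwise. Then $N\le n^2$, and Theorem 2.2 gives a partition whose blocks all have capacity at least $cn^2b$. In particular, the size is $\Omega(n^2b)$ and the width is $\Omega(n\sqrt b)$.

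Call a block *short*, *medium*, or *long* if it has one, two, or more weight layers, respectively.

*Width.* If all $\kappa_i<cb/2$, then no block is short. The first block is not medium either, because $\operatorname{cap}(0,2)=2nm_1$. Hence $D\ge2L+1$.

Conversely, hidden width $Cnb$ satisfies Theorem 2.3 whenever the first block has at least two layers. Hidden width $Cn\sqrt b$ satisfies it if the first block is long and the others are medium.

*Size, lower bound.* Let $u=2L-D\ge1$, and write the size as $cn^2bX/2$. Then $X\ge1$ and $\kappa_{i-1}\kappa_i\le cbX/2$ for all $i$.

- A short block starting at $\tau$ has $\kappa_\tau\ge cb$, and hence $\kappa_{\tau+1}\le X$.
- A medium block starting at $\tau$ has $\kappa_\tau\kappa_{\tau+1}\ge cb/2$, and hence $\kappa_{\tau+2}\le X\kappa_\tau$.

There are at least $u$ more short blocks than long blocks. So for at least $u$ short blocks, the nearest earlier non-medium block is short or does not exist. For such a block with index $l$, let $l'$ be the index of that earlier block, or $l'=1$ if there is none. The two estimates and $\kappa_0=1$ give
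$$cb\le\kappa_{\tau_{l-1}}\le X^{l-l'} .$$
The intervals $[l',l)$ are disjoint subsets of $\{1,\dots,L-1\}$. One of them has length at most $\lfloor(L-1)/u\rfloor=h$. Thus $X\ge(cb)^{1/h}$.

*Size, upper bound.* Make the blocks $h+1,2h+1,\dots,uh+1$ short and all others medium. This gives depth $2L-u=D$.

For $2\le l\le uh+1$, let $e_l\in\{1,\dots,h\}$ be congruent to $l-1$ modulo $h$. Put $e_l=0$ otherwise. Start block $l$ at width $nb^{e_l/h}$. If the block is medium, give its middle layer width $nb^{1-e_l/h}$.

Every block has capacity at least $n^2b$, and every weight matrix has at most $n^2b^{1+1/h}$ entries. Multiply the hidden widths by a large constant, round up, and apply Theorem 2.3. For $D\ge2L$, use medium blocks with $e_l=0$ and insert additional layers of width $2n$ before the output. ∎

### B.7 Proof of Corollary 2.5

The lower bounds in (a) and (b) follow from Theorem 2.4 when $D>L$. For $D\le L$ we have $K(\bar m)\le n^2$, so Theorem 2.2 excludes size $O(n^2b)$. The upper bounds are the constructions in Appendix A, applied after inserting identity layers into the target where needed.

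For (c), let $X=\lceil(C_1b)^{1/(L+1)}\rceil$ with a large constant $C_1$, and take hidden width $m=16nX^L\le n^2$. We assign the neurons as follows.

- Layer 1 holds $X^L$ copies of each $\phi(\pm x_j)$, scaled by factors in $[1/2,1]$. Each keeps one incoming edge.
- Layer $2l+1$, for $l\ge1$, holds $X^{L-l}$ approximate copies of each neuron of target layer $l$.
- Each copy $v$ in layer $2l+1$ has $2X^l$ private helpers in layer $2l$. Half are connected to $v$ by a weight in $[1/2,1]$ and half by a weight in $[-1,-1/2]$.

In layer 1 and in each even layer, we have to fill $2nX^L$ positions. We scan the neurons in order, and each fits the current position independently with probability $1/4$. All positions are filled with probability $1-2^{-\Omega(n)}$. This reveals only weights in odd weight layers.

Helpers keep only positive incoming weights, so they act linearly on their nonnegative inputs. Fix a copy $v$ and one neuron of the preceding target layer, or one function $\phi(\pm x_j)$ if $l=1$. Its copies reach $v$ along $X^{L+1}$ paths through positive helpers and equally many through negative helpers. Each path can be pruned separately.

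Pair the positive paths with the negative ones and select one from each pair by a fair coin. The selected path weights are independent and have density at least $1/4$ on $[-1/4,1/4]$. Each is thus distributed as $U[-1/4,1/4]$ with probability $1/8$.

Apply the subset sum result to eight disjoint batches of these uniform variables. For large $C_1$, it approximates every coefficient in $[-1,1]$ to within $\epsilon^2$, except with probability $\epsilon^2$. A union bound covers all $n^{O(1)}$ coefficients.

Finally, let $\eta_l$ be the largest error of a copy in layer $2l+1$. Then $\eta_0=0$ and $\eta_l\le m^2\eta_{l-1}+2n\epsilon^2$. The output error is at most $\sqrt n\,\eta_L\le n^{O(1)}\epsilon^2\le\epsilon$. ∎
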